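\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Tm}{\mathcal{T}_\mu}

\title{\Large Short Proofs for Linear-Programming-Based\\ Offline Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline reinforcement learning (RL) seeks a good policy for a Markov decision process (MDP) from a fixed sample of $n$ transitions. Ozdaglar, Pattathil, Zhang and Zhang showed that two constrained versions of the linear program (LP) of the MDP achieve suboptimality $O(1/\sqrt n)$ under partial data coverage. One needs a completeness-type assumption. The other needs only realizability, and its bound depends on the action gap. We give shorter proofs of both theorems, for the same algorithms and with no additional assumptions. The first error bound is the Bellman equation of the learned policy, summed over states. The second follows by comparing the learned policy with the covered optimal action that its own $Q$-function ranks \emph{lowest}. One pointwise inequality then replaces the construction and analysis of a repaired occupancy measure. We obtain the stated constant in the first theorem and half of it in the second.
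\end{abstract}

\section{Introduction}

In offline RL the learner cannot collect new data, so it may know nothing about much of the state space. A useful guarantee should therefore ask the data to cover only optimal behavior, and should ask little of the function classes. The LP formulation of an MDP is well suited to this. Its variable can be taken to be the ratio $w$ of an occupancy measure to the data distribution, and then its objective and constraints are expectations under the data distribution \citep{zhan,rashidinejad}.

The difficulty is that a learned $w$ need not satisfy the LP constraints, so its objective value need not be the return of any policy. \citet{opzz}, hereafter OPZZ, address this with two \emph{error bounds}, each of which leads to an algorithm with rate $O(1/\sqrt n)$. Their Theorem~1 assumes that an auxiliary class contains the sign of the constraint violation of every candidate $w$. Their Theorem~5, which they introduce as their main theorem, assumes only realizability of the function classes and pays for the inverse of the action gap. This paper reproves both.

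\paragraph{Contributions.}
Theorem~\ref{thm:complete} below is Theorem~1 of OPZZ, with failure probability $4\delta$ in place of $6\delta$. Theorem~\ref{thm:gap} is their Theorem~5, with constant $4\sqrt2$ in place of $8\sqrt2$. The only results used without proof are the Bellman equations and Hoeffding's inequality. In \S\ref{sec:ext} we remove the need for a large minimal gap when nearly optimal policies are covered, and treat the tabular and average-reward settings.

\paragraph{Key technique: the value function of the learned policy.}
OPZZ measure distances: between two occupancy measures for the first theorem, and between two policies for the second. We use instead the fact that the advantage of the learned policy $\pi$ has mean zero at every state. Summing this over states gives the first error bound at once.

The larger saving is in the gap-dependent theorem. The original proof (Lemmas 4--7, 14 and 15 of OPZZ) shows uniform convergence of a primal gap and bounds the mass on suboptimal actions. It then redistributes that mass, checks that the repaired measure normalizes to a covered optimal policy, and computes the distance from this policy to $\pi$. We let $\sigma(s)$ be the covered optimal action with the smallest value of $Q_\pi(s,\cdot)$. Then every covered action $a$ satisfies
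\[
Q_\pi(s,\sigma(s))-Q_\pi(s,a)\le \frac{v^*(s)-Q^*(s,a)}{(1-\gamma)\Delta_Q},
\]
where $\Delta_Q$ is the minimal gap. Averaging this inequality gives the second error bound, and one application of Hoeffding's inequality with a union bound finishes the proof.

\subsection{Related Work}

\paragraph{Choice of the multiplier.}
Evaluating the LP Lagrangian at $v^*$, under a lower bound on the state marginals, is a standard step in primal-dual planning \citep{wang}. \citet[Proposition~4]{cheng} evaluate it instead at the value function of the extracted policy, where it equals the return of that policy. Their idea was developed by \citet{neu} and used offline by \citet{gabbianelli}; see also \citet{ko}, who assume that the value functions of all candidate policies are realizable. Identity~\eqref{eq:exact} is due to \citet{cheng}. Our observation in \S\ref{sec:complete} is only that it replaces the occupancy perturbation argument of OPZZ, with no value function having to be realizable.

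\paragraph{Gap-dependent guarantees.}
\citet{chen} assume unique optimal actions, use the gap to bound the probability of a wrong action, and conclude by a reduction from imitation learning. \citet{liu} give a different algorithm for that setting which adapts to an unknown gap. OPZZ allow ties. We keep their plan of testing at $v^*$ and then comparing with a covered optimal policy that depends on $w$. What we add is the choice of that policy and the resulting pointwise inequality. We have not seen this argument elsewhere, and we know of no earlier proof of their Theorem~5 other than their own.

\paragraph{Other LP-based methods.}
\citet{zhan} regularize the LP, and also analyze the unregularized problem under all-policy coverage. \citet{rashidinejad} reach the rate $O(1/\sqrt n)$ with an augmented Lagrangian. \citet{zhang} extend the sign-function approach to constrained convex MDPs.

\subsection{Notation}
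Functions on finite sets are identified with vectors. For a measure $\theta$ on state-action pairs, $\theta(s)=\sum_a\theta(s,a)$. We set $0/0=0$ and fix $\delta\in(0,1)$. Numbered results of OPZZ refer to the extended version listed in the references.

\section{Background}

\subsection{Model and Setup}

\paragraph{Discounted MDP.}
The MDP has finite state and action sets $S$ and $A$, transition laws $P_{s,a}$, rewards $r(s,a)\in[0,1]$, discount factor $\gamma\in[0,1)$ and initial distribution $\mu_0$. Put $H=1/(1-\gamma)$. A stationary policy $\pi$ has value functions $v_\pi,Q_\pi$ with values in $[0,H]$. From an initial distribution $\rho$, its return and occupancy measure are
\[
J_\rho(\pi)=(1-\gamma)\rho^\top v_\pi,\qquad
\theta_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb{P}_{\pi,\rho}(s_t=s,\ a_t=a).
\]
The optimal value functions are $v^*$ and $Q^*$, and $\pi$ is \emph{optimal} if $v_\pi=v^*$ \citep{puterman}. We write $J^*_\rho=(1-\gamma)\rho^\top v^*$, and call $g(s,a)=v^*(s)-Q^*(s,a)\ge0$ the \emph{gap} of $(s,a)$.

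\paragraph{Offline RL.}
The dataset $\Dc$ consists of $n$ independent tuples $(s,a,r,s')$ with $(s,a)\sim\mu$, $r=r(s,a)$ and $s'\sim P_{s,a}$. We write $\EE_\Dc$ for the sample average, $\mu_\Dc$ for the empirical version of $\mu$, and $S_0=\{s:\mu(s)>0\}$. A pair $(s,a)$ is \emph{covered} if $\mu(s,a)>0$. The behavior policy $\pi_\mu(a\mid s)=\mu(s,a)/\mu(s)$ is known.

\subsection{LP-based Reformulation}

For $w\ge0$ let $\theta_w(s,a)=w(s,a)\mu(s,a)$. The extracted policy is $\pi_w(a\mid s)=\theta_w(s,a)/\theta_w(s)$, taken to be uniform where $\theta_w(s)=0$. It can be computed from $w$ and $\pi_\mu$. Define a vector $u$ and a matrix $K$ by
\begin{equation}\label{eq:uK}
u^\top w=\EE[w(s,a)\,r],\qquad v^\top Kw=\EE\big[w(s,a)\big(v(s)-\gamma v(s')\big)\big].
\end{equation}
The LP maximizes $u^\top w$ over $w\ge0$ subject to $Kw=(1-\gamma)\rho$. With the notation $e_v(s,a)=r(s,a)+\gamma P_{s,a}^\top v-v(s)$, its Lagrangian is
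\begin{equation}\label{eq:L}
L(w,v)=u^\top w-v^\top\big(Kw-(1-\gamma)\rho\big)=(1-\gamma)\rho^\top v+\theta_w^\top e_v .
\end{equation}
(OPZZ work with $\ell=-L$.) Note that $e_{v_\pi}=Q_\pi-v_\pi$ and $e_{v^*}=-g$. The next lemma is the performance difference identity of \citet{kakade}, written for a general $v$.

\begin{Lemma}\label{lem:pd}
For every policy $\sigma$ and every $v\in\RR^S$, we have $J_\rho(\sigma)=(1-\gamma)\rho^\top v+\theta_\sigma^\top e_v$.
\end{Lemma}
\begin{proof}
In $\theta_\sigma^\top e_v=(1-\gamma)\EE_{\sigma,\rho}\sum_t\gamma^t\big(r(s_t,a_t)+\gamma v(s_{t+1})-v(s_t)\big)$, the terms involving $v$ telescope to $-(1-\gamma)\rho^\top v$.
\end{proof}

Taking $v=v^*$ gives $J_\rho(\sigma)=J_\rho^*-\theta_\sigma^\top g$ for every $\rho$. Thus a policy is optimal exactly when it uses only actions of gap zero.

\subsection{Empirical Formulation}

Replacing $\EE$ by $\EE_\Dc$ in \eqref{eq:uK} defines $u_\Dc$ and $K_\Dc$. We use the inequality of \citet{hoeffding} in the following form. An average of $n$ i.i.d.\ variables with values in an interval of length $c$ exceeds its mean by more than $c\sqrt{\log(1/p)/(2n)}$ with probability at most $p$. The same holds for deviations below the mean.

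\section{The $O(1/\sqrt n)$ Rate under a Completeness-type Assumption}\label{sec:complete}

In this section $\rho=\mu_0$.

\subsection{Error Bound for the Extracted Policy}

\begin{Lemma}\label{lem:eb1}
For every $w\ge0$, we have $|J_{\mu_0}(\pi_w)-u^\top w|\le H\,\|Kw-(1-\gamma)\mu_0\|_1$.
\end{Lemma}
\begin{proof}
Let $v=v_{\pi_w}$. The Bellman equation says $\sum_a\pi_w(a\mid s)e_v(s,a)=0$. Multiplying by $\theta_w(s)$ and summing over $s$ gives $\theta_w^\top e_v=0$. So by \eqref{eq:L},
\begin{equation}\label{eq:exact}
J_{\mu_0}(\pi_w)=L(w,v)=u^\top w-v^\top\big(Kw-(1-\gamma)\mu_0\big).
\end{equation}
Now use $\|v\|_\infty\le H$.
\end{proof}

\subsection{The Relaxed LP \& Main Result}

The following is contained in Assumptions 1 and 2 of OPZZ. Single-policy concentrability enters through the bound on $w^*$.

\begin{Assumption}[Realizability and Completeness]\label{ass:complete}
The classes $W\subseteq[0,B_W]^{S\times A}$ and $B\subseteq[-1,1]^S$ are finite. Some $w^*\in W$ satisfies $Kw^*=(1-\gamma)\mu_0$ and has $\pi_{w^*}$ optimal. For each $w\in W$ there is $x_w\in B$ with $x_w^\top(Kw-(1-\gamma)\mu_0)=\|Kw-(1-\gamma)\mu_0\|_1$.
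\end{Assumption}

Let $E=2B_W\sqrt{2\log(|B||W|/\delta)/n}$. The algorithm returns $\pi_\Dc=\pi_{w_\Dc}$, where $w_\Dc$ solves
\begin{equation}\label{eq:alg1}
\max_{w\in W}\ u_\Dc^\top w\qquad\text{s.t.}\qquad x^\top\big(K_\Dc w-(1-\gamma)\mu_0\big)\le E\quad\text{for all }x\in B.
\end{equation}

\begin{Theorem}\label{thm:complete}
Under Assumption~\ref{ass:complete}, with probability at least $1-4\delta$, program \eqref{eq:alg1} is feasible and
\[
J^*_{\mu_0}-J_{\mu_0}(\pi_\Dc)\le 2HE=\frac{4\sqrt2\,B_W\sqrt{\log(|B||W|/\delta)}}{(1-\gamma)\sqrt n}.
\]
\end{Theorem}
\begin{proof}
The variables averaged in $u_\Dc^\top w$ and $x^\top K_\Dc w$ lie in intervals of lengths $B_W$ and $2(1+\gamma)B_W$. By Hoeffding's inequality and a union bound, with probability at least $1-4\delta$,
\begin{equation}\label{eq:conc}
|(u_\Dc-u)^\top w|\le \tfrac14E,\qquad |x^\top(K_\Dc-K)w|\le\tfrac{1+\gamma}2E\qquad\text{for all }w\in W,\ x\in B.
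\end{equation}
On this event $w^*$ is feasible, so $u^\top w_\Dc\ge u^\top w^*-\frac12E$. The constraint with $x=x_{w_\Dc}$ gives $\|Kw_\Dc-(1-\gamma)\mu_0\|_1\le\frac{3+\gamma}2E$. Lemma~\ref{lem:eb1}, applied to $w^*$ and to $w_\Dc$, yields
\[
J^*_{\mu_0}-J_{\mu_0}(\pi_\Dc)\le\tfrac12E+\tfrac{3+\gamma}2HE=2HE.\qedhere
\]
\end{proof}

\section{The Gap-Dependent $O(1/\sqrt n)$ Rate under Realizability Alone}\label{sec:gap}

In this section $\rho$ is the state marginal of $\mu$, and all occupancy measures start from it. Candidates are required to satisfy $\sum_aw(s,a)\pi_\mu(a\mid s)\ge1-\gamma$ on $S_0$, that is,\footnote{OPZZ impose the first form of the constraint at every state. Since $\pi_\mu=0$ off $S_0$, that is feasible only if $S_0=S$, and then the two versions agree. Our version also allows $S_0\ne S$.}
\begin{equation}\label{eq:lb}
\theta_w(s)\ge(1-\gamma)\mu(s)\qquad\text{for all }s\in S.
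\end{equation}
The algorithm returns $\pi_\Dc=\pi_{w_\Dc}$, where $w_\Dc$ solves
\begin{equation}\label{eq:alg2}
\max_{w\in W}\min_{v\in V}\ L_\Dc(w,v),\qquad L_\Dc(w,v)=u_\Dc^\top w-v^\top\big(K_\Dc w-(1-\gamma)\mu_\Dc\big).
\end{equation}

\subsection{Assumptions}

For $s\in S_0$ let $\Tm(s)=\{a:\mu(s,a)>0,\ g(s,a)=0\}$ be the set of covered optimal actions. An optimal policy is \emph{$\mu$-optimal} if its support at each $s\in S_0$ is contained in $\Tm(s)$. It is \emph{max-$\mu$-optimal} if each of these supports equals $\Tm(s)$. The next two assumptions are Assumptions 7--9 of OPZZ.

\begin{Assumption}[Realizability and Boundedness]\label{ass:real}
The classes $W\subseteq[0,B_W]^{S\times A}$ and $V\subseteq[-H,H]^S$ are finite, every $w\in W$ satisfies \eqref{eq:lb}, and $v^*\in V$. Some $w^*\in W$ maximizes $\inf_{v\in\RR^S}L(w,v)$ among all $w\ge0$ satisfying \eqref{eq:lb}.
\end{Assumption}

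\begin{Assumption}[Single-Policy Concentrability+]\label{ass:spc}
There are a max-$\mu$-optimal policy $\pi^*$ and a constant $C^*$ with $\theta_{\pi^*}(s,a)\le C^*\mu(s,a)$ for all $(s,a)$.
\end{Assumption}

As in OPZZ, $C_{\max}$ denotes any constant such that
\begin{equation}\label{eq:cmax}
\theta_\sigma(s)\le C_{\max}\,\mu(s)\qquad\text{for all }s\in S\text{ and all $\mu$-optimal }\sigma.
\end{equation}
For completeness, Appendix~\ref{app:gap} checks that one exists. Finally, $\Delta_Q$ is the smallest positive value of $g$. If $g\equiv0$, every policy is optimal and there is nothing to prove.

\subsection{Main Result}

\begin{Theorem}\label{thm:gap}
Under Assumptions~\ref{ass:real} and~\ref{ass:spc}, with probability at least $1-\delta$, the policy obtained from \eqref{eq:alg2} satisfies
\[
J^*_\mu-J_\mu(\pi_\Dc)\le\frac{4\sqrt2\,B_WC_{\max}}{\Delta_Q(1-\gamma)^3}\sqrt{\frac{\log(|W||V|/\delta)}{n}} .
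\]
\end{Theorem}

If $\mu_0(s)\le C_\mu\mu(s)$ for all $s$, then $J^*_{\mu_0}-J_{\mu_0}(\pi_\Dc)$ is at most $C_\mu$ times this bound, because $v^*-v_{\pi_\Dc}\ge0$. This gives Corollary~2 of OPZZ.

\subsection{Proof: Comparing with the Lowest-Ranked Optimal Action}

\begin{Lemma}\label{lem:eb2}
Under Assumption~\ref{ass:spc}, every $w\ge0$ satisfying \eqref{eq:lb} has
\[
J^*_\mu-J_\mu(\pi_w)\le\frac{C_{\max}H^2}{\Delta_Q}\,\theta_w^\top g .
\]
\end{Lemma}
\begin{proof}
Write $\pi=\pi_w$. For $s\in S_0$ let $\sigma(s)$ minimize $Q_\pi(s,\cdot)$ over the nonempty set $\Tm(s)$. Elsewhere let $\sigma(s)$ be any action of gap zero. Then $\sigma$ is $\mu$-optimal, and every covered pair $(s,a)$ satisfies
\begin{equation}\label{eq:key}
Q_\pi(s,\sigma(s))-Q_\pi(s,a)\le\frac{H}{\Delta_Q}\,g(s,a).
\end{equation}
Indeed, if $g(s,a)=0$ the left side is at most $0$ by the choice of $\sigma$, and otherwise the right side is at least $H$.

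By \eqref{eq:cmax} and \eqref{eq:lb}, $\theta_\sigma(s)\pi(a\mid s)\le C_{\max}H\,\theta_w(s,a)$. In particular, these weights vanish on uncovered pairs. Lemma~\ref{lem:pd} with $v=v_\pi$, followed by \eqref{eq:key}, gives
\begin{align*}
J^*_\mu-J_\mu(\pi)&=\sum_{s,a}\theta_\sigma(s)\pi(a\mid s)\big(Q_\pi(s,\sigma(s))-Q_\pi(s,a)\big)\\
&\le\frac H{\Delta_Q}\sum_{s,a}\theta_\sigma(s)\pi(a\mid s)\,g(s,a)
\le\frac{C_{\max}H^2}{\Delta_Q}\,\theta_w^\top g .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The ratio $\theta_{\pi^*}/\mu$ satisfies \eqref{eq:lb}, by the $t=0$ term of $\theta_{\pi^*}$. By Lemma~\ref{lem:pd}, its Lagrangian equals $J^*_\mu$ for every $v$. Hence $L(w^*,v)\ge J^*_\mu$ for every $v$.

Next, $L_\Dc(w,v)$ has mean $L(w,v)$ and is the sample average of
\[
w(s,a)\big(r+\gamma v(s')\big)+\big(1-\gamma-w(s,a)\big)v(s).
\]
Each of the two terms is at most $B_WH$ in absolute value, since $1+\gamma H=H$ and \eqref{eq:lb} forces $B_W\ge1-\gamma$. So a difference of two values of $L_\Dc$ is an average of i.i.d.\ variables in $[-4B_WH,4B_WH]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, all $(w,v)\in W\times V$ satisfy
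\[
L(w^*,v)-L(w,v^*)\le L_\Dc(w^*,v)-L_\Dc(w,v^*)+\varepsilon,
\]
where $\varepsilon=4\sqrt2\,B_WH\sqrt{\log(|W||V|/\delta)/n}$.

Take $w=w_\Dc$, and let $v$ minimize $L_\Dc(w^*,\cdot)$ over $V$. By \eqref{eq:alg2} and $v^*\in V$, we have $L_\Dc(w^*,v)\le L_\Dc(w_\Dc,v^*)$. Using \eqref{eq:L} and $e_{v^*}=-g$, we get
\begin{equation}\label{eq:small}
\theta_{w_\Dc}^\top g=J^*_\mu-L(w_\Dc,v^*)\le L(w^*,v)-L(w_\Dc,v^*)\le\varepsilon .
\end{equation}
Lemma~\ref{lem:eb2} completes the proof.
\end{proof}

\begin{Remark}
The objects $v_{\pi_\Dc}$ and $\sigma$ depend on the data and need not belong to any function class. They cost nothing in the union bounds, because Lemmas~\ref{lem:eb1} and~\ref{lem:eb2} are deterministic.
\end{Remark}

\section{Other Extensions}\label{sec:ext}

The proofs above do not depend on this section. Its results are proved in Appendix~\ref{app:ext}.

\subsection{Coverage of Nearly Optimal Policies}

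A single near tie can make $\Delta_Q$ tiny. This is harmless if the policies that exploit it are well covered. For $\tau\in(0,H]$, consider the deterministic policies that choose covered actions of gap less than $\tau$ on $S_0$, and actions of gap zero elsewhere. Let $C(\tau)\in[1,\infty]$ be the largest value of $\theta_\sigma(s)/\mu(s)$ over these policies $\sigma$ and all states $s$, with $\rho=\mu$. Then $C(\Delta_Q)\le C_{\max}$.

\begin{Proposition}\label{prop:soft}
Theorem~\ref{thm:gap} holds with $C_{\max}/\Delta_Q$ replaced by $\inf_{0<\tau\le H}C(\tau)/\tau$.
\end{Proposition}

At $\tau=H$ the gap disappears and coverage of all policies is enough, as in the unregularized analysis of \citet{zhan}.

\subsection{Tabular Case}

Let $W=\{w\ge0:\sum_aw(s,a)\le B_W\text{ for all }s\}$ and $B=[-1,1]^S$. Run \eqref{eq:alg1} with $E$ replaced by $E'=2B_W\sqrt{|S|\log((2|A|+2)/\delta)/n}$. The following recovers Theorem~2 of OPZZ.

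\begin{Proposition}\label{prop:tab}
Suppose $|S|\ge2$ and $W$ contains a $w^*$ as in Assumption~\ref{ass:complete}. Then $J^*_{\mu_0}-J_{\mu_0}(\pi_\Dc)\le2HE'$ with probability at least $1-3\delta$.
\end{Proposition}

\subsection{Average-reward MDPs}

Let $J(\pi)$ be the long-run average reward, and $J^*$ its maximum. Let $P_\pi$ be the transition operator of $\pi$ on state distributions, with stationary distribution $\beta_\pi$. Define $K$ and $K_\Dc$ with $\gamma=1$. The algorithm solves \eqref{eq:alg1} with $\gamma=1$ and the extra constraint $|\mu_\Dc^\top w-1|\le E$. The following gives Theorem~3 of OPZZ with an explicit constant and no lower bound on $n$.

\begin{Proposition}\label{prop:avg}
Suppose Assumption~\ref{ass:complete} holds with $\gamma=1$, $\mu^\top w^*=1$ and optimality meaning $J(\pi_{w^*})=J^*$. Suppose $\|P_\pi^{T_0}\beta-\beta_\pi\|_1\le1/2$ for all policies $\pi$ and distributions $\beta$. Then $J^*-J(\pi_\Dc)\le(4T_0+2)E$ with probability at least $1-6\delta$.
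\end{Proposition}

\section{Concluding Remarks}

Both guarantees of OPZZ follow from the Bellman equation of the extracted policy. With a class of sign functions, one sums it over states. Without that class, one uses it state by state, against the covered optimal action that the extracted policy values least. The second argument still involves $C_{\max}$, because the comparison policy depends on the data. It therefore leaves open the question of OPZZ whether a constrained LP can reach the rate $O(1/\sqrt n)$ under realizability and coverage of one arbitrary optimal policy.

\appendix

\section{Omitted Details in \S\ref{sec:gap}}\label{app:gap}

We show that a finite $C_{\max}$ exists, by the reachability argument of OPZZ's Proposition~3. If $\gamma=0$, then $\theta_\sigma(s)=\mu(s)$ for every $\sigma$. Otherwise, let $s\in S_0$, $a\in\Tm(s)$ and $P_{s,a}(s')>0$. Assumption~\ref{ass:spc} gives
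\[
C^*\mu(s')\ge\theta_{\pi^*}(s')\ge(1-\gamma)\gamma\,\mu(s)\pi^*(a\mid s)P_{s,a}(s')>0 .
\]
So no $\mu$-optimal policy leaves $S_0$, and \eqref{eq:cmax} holds with the constant $1/\min_{s\in S_0}\mu(s)$.

\section{Omitted Details in \S\ref{sec:ext}}\label{app:ext}

\subsection{Proof of Proposition~\ref{prop:soft}}

Work on the event \eqref{eq:small}, which does not depend on $\tau$, and write $w=w_\Dc$, $\pi=\pi_\Dc$. Fix $\tau$ with $C(\tau)<\infty$ and let $\lambda=H/\tau\ge1$. For $s\in S_0$, let $\sigma(s)$ minimize $Q_\pi(s,a)+\lambda g(s,a)$ over covered actions, breaking ties in favor of $\Tm(s)$. Elsewhere choose an action of gap zero.

Actions in $\Tm(s)$ score at most $H$, while actions of gap at least $\tau$ score at least $H$. So $\sigma$ is one of the policies defining $C(\tau)$, and $\theta_\sigma(s)\pi(a\mid s)\le C(\tau)H\theta_w(s,a)$. Lemma~\ref{lem:pd}, with $v=v_\pi$ and with $v=v^*$, gives
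\[
J^*_\mu-J_\mu(\pi)=\theta_\sigma^\top(e_{v_\pi}+g)
\le\sum_{s,a}\theta_\sigma(s)\pi(a\mid s)\,(e_{v_\pi}+\lambda g)(s,a),
\]
where the inequality uses $\lambda\ge1$ and the minimality of $\sigma(s)$. The terms in $e_{v_\pi}$ sum to zero by the Bellman equation. What remains is at most $\lambda C(\tau)H\,\theta_w^\top g\le C(\tau)H^2\varepsilon/\tau$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:tab}}

Take $\rho=\mu_0$, and define $L_\Dc$ with $\mu_0$ in place of $\mu_\Dc$. Let $\Lambda=|S|\log((2|A|+2)/\delta)$. By Hoeffding's inequality, each of the following fails with probability at most $\delta$.
\begin{enumerate}
\item $\|(K_\Dc-K)w^*\|_1\le E'$. For each sign vector the summands lie in $[-2B_W,2B_W]$. The failure probability is at most $2^{|S|}e^{-\Lambda/2}\le\delta^{|S|/2}$.
\item $u_\Dc^\top w^*\ge u^\top w^*-E'/4$. The failure probability is at most $e^{-\Lambda/2}$.
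\item $L_\Dc-L\le HE'/\sqrt2$ on $W\times[0,H]^S$. The difference is affine in each argument, so it suffices to check the $(2|A|+2)^{|S|}$ pairs of vertices. The summands $w(s,a)(r+\gamma v(s')-v(s))$ lie in $[-B_WH,B_WH]$, so each pair fails with probability at most $e^{-\Lambda}$.
\end{enumerate}
When all three hold, $w^*$ is feasible and $u_\Dc^\top w_\Dc\ge J^*_{\mu_0}-E'/4$. The constraint of the program reads $\|K_\Dc w_\Dc-(1-\gamma)\mu_0\|_1\le E'$, so \eqref{eq:exact} gives
\[
J_{\mu_0}(\pi_\Dc)\ge L_\Dc(w_\Dc,v_{\pi_\Dc})-\tfrac{1}{\sqrt2}HE'\ge J^*_{\mu_0}-\big(\tfrac14+1+\tfrac1{\sqrt2}\big)HE' .
\]
The constant in parentheses is less than $2$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:avg}}

The bias function takes the place of $v_\pi$. Bounding it by the mixing time is standard; see, e.g., \citet{jin}. A vector $z$ with zero sum is $\|z\|_1/2$ times a difference of two distributions. Hence $\|P_\pi^{T_0}z\|_1\le\|z\|_1/2$, and $|z^\top f|\le\|z\|_1/2$ for $f\in[0,1]^S$. It follows that the $t$-th term of
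\[
h(s)=\sum_{t\ge0}\big(\EE_\pi[r(s_t,a_t)\mid s_0=s]-J(\pi)\big)
\]
is at most $2^{-\lfloor t/T_0\rfloor}$ in absolute value. Thus $\|h\|_\infty\le2T_0$, and conditioning on the first step gives $\sum_a\pi(a\mid s)\big(r(s,a)+P_{s,a}^\top h-h(s)\big)=J(\pi)$.

For $\pi=\pi_w$, multiply by $\theta_w(s)$ and sum to get $u^\top w-h^\top Kw=J(\pi_w)\,\mu^\top w$. Since $J(\pi_w)\in[0,1]$,
\begin{equation}\label{eq:ebavg}
|J(\pi_w)-u^\top w|\le2T_0\|Kw\|_1+|\mu^\top w-1| .
\end{equation}
With probability at least $1-6\delta$, \eqref{eq:conc} holds with $\gamma=1$, and $|(\mu_\Dc-\mu)^\top w|\le E/4$ for all $w\in W$. Then $w^*$ is feasible, and
\[
u^\top w_\Dc\ge u^\top w^*-\tfrac12E,\qquad \|Kw_\Dc\|_1\le2E,\qquad|\mu^\top w_\Dc-1|\le\tfrac54E .
\]
Applying \eqref{eq:ebavg} to $w^*$ and to $w_\Dc$ finishes the proof.\hfill$\square$

\begin{thebibliography}{99}

\bibitem[Chen and Jiang(2022)]{chen}
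J.~Chen and N.~Jiang.
Offline reinforcement learning under value and density-ratio realizability: The power of gaps.
In \emph{UAI}, 2022. arXiv:2203.13935.

\bibitem[Cheng et~al.(2020)]{cheng}
C.-A.~Cheng, R.~Tachet des Combes, B.~Boots, and G.~Gordon.
A reduction from reinforcement learning to no-regret online learning.
In \emph{AISTATS}, 2020. arXiv:1911.05873.

\bibitem[Gabbianelli et~al.(2024)]{gabbianelli}
G.~Gabbianelli, G.~Neu, N.~Okolo, and M.~Papini.
Offline primal-dual reinforcement learning for linear MDPs.
In \emph{AISTATS}, 2024. arXiv:2305.12944.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Jin and Sidford(2020)]{jin}
Y.~Jin and A.~Sidford.
Efficiently solving MDPs with stochastic mirror descent.
In \emph{ICML}, 2020.

\bibitem[Kakade and Langford(2002)]{kakade}
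S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
In \emph{ICML}, 2002.

\bibitem[Ko et~al.(2025)]{ko}
S.~Ko, A.~Tewari, and K.~Hong.
Offline constrained reinforcement learning under partial data coverage.
arXiv:2505.17506, 2025.

\bibitem[Liu et~al.(2026)]{liu}
H.~Liu, B.~Snyder, and C.-Y.~Wei.
On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage.
arXiv:2602.12107, 2026.

\bibitem[Neu and Okolo(2023)]{neu}
G.~Neu and N.~Okolo.
Efficient global planning in large MDPs via stochastic primal-dual optimization.
In \emph{ALT}, 2023. arXiv:2210.12057.

\bibitem[Ozdaglar et~al.(2022)]{opzz}
A.~Ozdaglar, S.~Pattathil, J.~Zhang, and K.~Zhang.
Offline reinforcement learning via linear-programming with error-bound induced constraints.
arXiv:2212.13861, first posted 2022. Extended version of a paper in \emph{ICML} 2023.

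\bibitem[Puterman(1994)]{puterman}
M.~L.~Puterman.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
Wiley, 1994.

\bibitem[Rashidinejad et~al.(2023)]{rashidinejad}
P.~Rashidinejad, H.~Zhu, K.~Yang, S.~Russell, and J.~Jiao.
Optimal conservative offline RL with general function approximation via augmented Lagrangian.
In \emph{ICLR}, 2023. arXiv:2211.00716.

\bibitem[Wang(2020)]{wang}
M.~Wang.
Randomized linear programming solves the Markov decision problem in nearly linear (sometimes sublinear) time.
\emph{Mathematics of Operations Research}, 45(2), 2020.

\bibitem[Zhan et~al.(2022)]{zhan}
W.~Zhan, B.~Huang, A.~Huang, N.~Jiang, and J.~D.~Lee.
Offline reinforcement learning with realizability and single-policy concentrability.
In \emph{COLT}, 2022. arXiv:2202.04634.

\bibitem[Zhang et~al.(2024)]{zhang}
H.~Zhang, X.~Peng, H.~Wei, and X.~Liu.
Safe and efficient: A primal-dual method for offline convex CMDPs under partial data coverage.
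In \emph{NeurIPS}, 2024.

\end{thebibliography}

\end{document}
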